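\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ndn}{\ensuremath{\langle n,d,n\rangle}}
\newcommand{\cS}{\mathcal{S}}

\title{A Greedy Proof of the Lower Bound for Rectangular\\ Matrix Multiplication in the Low-Bandwidth Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the task of multiplying an $n\times d$ matrix by a $d\times n$ matrix, $d\le n$, on $n$ machines that each send and receive one $O(\log n)$-bit message per round. Gupta, Suomela, and Vahidi proved that, over a semiring with $n^{\Theta(1)}$ elements, every deterministic algorithm needs $\Omega(\min\{d\sqrt n,n\})$ rounds under every balanced distribution of the input and output. For $d\le\sqrt n$ this is tight when the output is distributed in blocks. Their proof separates heavy rows from light rows, builds a different hard instance for each case, and uses a probabilistic graph coloring lemma.

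We give a simpler proof. A single greedy pass over the columns shows that, in a $T$-round algorithm, all but $O(T)$ of the outputs of a machine lie in $O(T/d+1)$ rows. By symmetry the same is true for columns. Some machine has at least $n$ outputs, so $n=O(T+(T/d+1)^2)$, and the lower bound follows.
\end{abstract}

\section{Introduction}

This note gives a short proof of the communication lower bound for multiplying a tall matrix by a wide matrix on machines with limited bandwidth.

\subsection{Setting and Prior Work}

\subparagraph{Congested clique.}
In the congested clique, every pair of the $n$ machines can exchange $O(\log n)$ bits per round. Square matrices over a semiring can then be multiplied in $O(n^{1/3})$ rounds~\cite{algebraic}. Write \ndn{} for the task of computing $X=AB$, where $A$ is $n\times d$ and $B$ is $d\times n$. This task takes $O(d^{2/3}/n^{1/3}+1)$ rounds~\cite{clt}, so the model does not distinguish between values of $d$ below $\sqrt n$.

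\subparagraph{Low-bandwidth model.}
The differences become visible if a machine may send and receive only one message per round. This model has been used to study sparse products~\cite{sparse22,sparse26}, and Gupta, Suomela, and Vahidi~\cite{gsv} used it for dense rectangular products. Their main result is an unconditional lower bound of $\Omega(\min\{d\sqrt n,n\})$ rounds for \ndn{}, which they match for $d\le\sqrt n$. The difficulty is that the algorithm designer chooses which machine outputs which entries of $X$, so the proof must handle an arbitrary set of output positions. We know of no proof other than theirs.

\subsection{Our Contributions}

\subparagraph{Problem setting.}
Our assumptions are those of~\cite{gsv}, as spelled out in the revised version of that paper. Algorithms are deterministic, the entries come from a semiring or field $\cS$ with $|\cS|=n^{\Theta(1)}$, and each machine starts with $O(d)$ input entries. The distribution of the input and output is fixed in advance.

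\subparagraph{Results.}
Our contribution is a new proof of the lower bound, for all $1\le d\le n$ and all such semirings and distributions. It consists of a standard counting argument (Lemma~\ref{lem:count}), one greedy argument (Lemma~\ref{lem:rows}), and the area of a rectangle. We also include the usual block algorithm, so that the bound $\Theta(d\sqrt n)$ for $d\le\sqrt n$ and the change of behavior at $d=\sqrt n$ are proved here in full. Table~\ref{tab:results} lists the statements.

\begin{table}[ht]
\centering
\caption{The bounds of~\cite{gsv} for \ndn{} that are proved here. Algorithms are deterministic, $|\cS|=n^{\Theta(1)}$, and the input distribution is any balanced one.}
\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
& Rounds & Output distribution & \\
\midrule
Upper bound & $O(d\sqrt n)$ & blocks & Theorem~\ref{thm:upper}\\
Upper bound & $O(n+d^{2/3}n^{2/3})$ & any balanced & Theorem~\ref{thm:upper}\\
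Lower bound & $\Omega(\min\{d\sqrt n,n\})$ & any & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

\subparagraph{Upper bound.}
We use the standard partition of the product into blocks~\cite{algebraic,demmel,gsv} and send each value directly to the machines that need it. We claim no novelty here.

\subparagraph{Lower bound.}
We start from the same observation as~\cite{gsv}. If column $j$ of $B$ is the $k$th unit vector, then column $j$ of $X$ is a copy of column $k$ of $A$. A machine with outputs in that column must therefore learn the corresponding entries of $A$, and in $T$ rounds it can learn only $O(T)$ entries.

We choose these unit vectors one at a time, each time forcing the machine to learn as many new entries as possible. At the end, some column of $A$ has only $O(T/d+1)$ entries that the machine held or was forced to learn. Let $R$ be the set of their rows. That column was available at every step, and choosing it would have forced one new entry for each output of the step outside the rows $R$. The greedy choice did at least as well, so there are only $O(T)$ such outputs in total.

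\subsection{Discussion}

\paragraph{Comparison with the original proof.}
The proof in~\cite{gsv} calls a row heavy if it contains at least $\sqrt n$ outputs of the chosen machine, and splits into two cases. If heavy rows dominate, it assigns up to $d$ of them to distinct rows of $B$. Otherwise it trims each light row to at most $d$ positions, counts what remains, and applies a graph coloring lemma, which it proves by a random coloring. To avoid the entries that the machine already holds, the revised version adds a random injection in the first case and a random permutation of the colors in the second.

We keep the unit vectors and the counting argument, and Lemma~\ref{lem:rows} replaces the rest. There is no threshold, no trimming, and no random choice, and one construction serves all output patterns and all $d$. Initially held entries need no separate argument, as they are just the starting state of the greedy pass.

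\paragraph{Comparison with related arguments.}
Our selection rule is the greedy rule for submodular allocation of Fisher, Nemhauser, and Wolsey~\cite{fnw} and Lehmann, Lehmann, and Nisan~\cite{lln}. Comparing the gain of each step with a marginal gain at the final solution is the usual way to analyze that rule. Fixing one factor so that inputs are copied to prescribed outputs is familiar from Grigoriev's flow method; see~\cite[Chapter~10]{savage}. Beame, Kornerup, and Whitmeyer~\cite{bkw} also embed independent subproblems into an arbitrary set of outputs of a matrix product, in order to prove time-space tradeoffs. Our last step bounds a set by the product of its projections, like the Loomis--Whitney argument of Irony, Toledo, and Tiskin~\cite{itt} for the conventional algorithm. We do not use any result of these works.

\paragraph{Size of the semiring.}
The June 2026 version of~\cite{gsv} counts $\log n$ bits per entry in its proof, but also mentions the Boolean semiring. The revised version assumes $|\cS|=n^{\Theta(1)}$. Some such assumption is needed, because Boolean entries can be packed into messages. At the end of Section~\ref{sec:lower} we verify this and state what the proof gives for smaller semirings.

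\subsection{Open Problems for Future Work}

A machine with $O(n)$ outputs can be forced to copy only $O(n)$ entries, so this method cannot narrow the gap that~\cite{gsv} leaves for $d\gg\sqrt n$. We also do not address the conditional lower bounds or the $\langle d,n,d\rangle$ problem of that paper.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Asymptotic statements are for $n\to\infty$, with constants independent of $d\in[n]$.

\subsection{Model and Problem Definitions}

\subparagraph{Computation and communication.}
There are $n$ deterministic machines with unrestricted local computation. In each synchronous round, a machine sends at most one message and receives at most one message. A message has at most $w=O(\log n)$ bits, and the receiver sees who sent it. The communication pattern may depend on the input.

\subparagraph{Problem.}
In \ndn{} we are given $A\in\cS^{n\times d}$ and $B\in\cS^{d\times n}$ and must compute $X=AB$. Here $\cS$ is a semiring with $0$ and $1$, not necessarily commutative, which may depend on $n$. It has $q\ge2$ elements, each of which fits in a message.

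\subparagraph{Input and output distribution.}
Each position of $A$ and $B$ is assigned to a machine that initially \emph{holds} its value, and each position of $X$ is assigned to a machine that must output it. These assignments are public and do not depend on the values. The input distribution is \emph{balanced} if every machine holds $O(d)$ entries. The output distribution is \emph{balanced} if every machine outputs $O(n)$ entries.

\subsection{Observations and Toolbox}

Both of the following facts are standard, and versions of both appear in~\cite{gsv}. The first is used only for the upper bound.

\begin{lemma}[Routing]\label{lem:route}
Suppose that the senders and receivers of a collection of messages are known in advance, and that every machine sends at most $\Delta$ and receives at most $\Delta$ of them. Then all the messages can be delivered in $\Delta$ rounds.
\end{lemma}

\begin{proof}
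View the messages as edges from senders to receivers. By K\H{o}nig's theorem~\cite{konig}, the edges of a bipartite multigraph of maximum degree at most $\Delta$ can be partitioned into $\Delta$ matchings. Deliver one matching per round.
\end{proof}

For an algorithm that takes at most $T$ rounds on every input, define
\begin{equation}\label{eq:L}
L=T\log_q\bigl(n2^{w+1}\bigr).
\end{equation}
If $q=n^{\Theta(1)}$, then $L=O(T)$. The next lemma says that a machine can learn at most $L$ entries.

\begin{lemma}[Counting]\label{lem:count}
Let $F$ be a set of input positions, none of which is held by a given machine. Fix the entries outside $F$, and let the entries in $F$ range over $\cS$. If the output of the machine determines the entries in $F$, then $|F|\le L$.
\end{lemma}

\begin{proof}
The machine has the same initial state on all $q^{|F|}$ inputs, so its output depends only on what it receives. In one round it observes either silence or a sender and a message, which gives at most $1+(n-1)(2^{w+1}-1)\le n2^{w+1}$ possibilities. Hence $q^{|F|}\le(n2^{w+1})^T=q^L$.
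\end{proof}

\section{\texorpdfstring{\boldmath\ndn{}}{<n,d,n>} Multiplication}

\subsection{Upper Bound for \texorpdfstring{\boldmath\ndn{}}{<n,d,n>}}

\begin{theorem}[\cite{clt,gsv}]\label{thm:upper}
For every balanced input distribution, \ndn{} can be solved in $O(d\sqrt n)$ rounds with a balanced output distribution into blocks, and in $O(n+d^{2/3}n^{2/3})$ rounds with any balanced output distribution.
\end{theorem}

\begin{proof}
Let $r\in[d]$ and $p=\lfloor\sqrt{n/r}\rfloor\ge1$. Split $[n]$ into nearly equal parts $I_1,\dots,I_p$, and split $[d]$ into nearly equal parts $K_1,\dots,K_r$. Give each of the $p^2r\le n$ triples $(a,b,t)$ its own machine, which collects the submatrices $A[I_a,K_t]$ and $B[K_t,I_b]$ and multiplies them. Each input entry goes to $p$ machines, so a machine sends $O(dp)$ values and receives $O(nd/(pr))$ values. By Lemma~\ref{lem:route}, this takes $O(d\sqrt{n/r})$ rounds.

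If $r=1$, the products are the blocks $X[I_a,I_b]$, each with $O(n)$ entries. This proves the first bound.

For the second bound, each machine sends its $O(n^2/p^2)=O(nr)$ partial sums to the machines that output the corresponding positions. A machine receives and adds $r$ values for each of its $O(n)$ outputs. By Lemma~\ref{lem:route}, the total is $O(d\sqrt{n/r}+nr)$ rounds. Take $r=\lceil(d^2/n)^{1/3}\rceil\le d$.
\end{proof}

\subsection{Unconditional Lower Bound for \texorpdfstring{\boldmath\ndn{}}{<n,d,n>}}\label{sec:lower}

Consider a $T$-round algorithm for \ndn{}, and let $L$ be as in~\eqref{eq:L}. Since $X$ has $n^2$ entries, some machine outputs a set $P\subseteq[n]\times[n]$ of at least $n$ positions. Fix this machine, and suppose that it holds at most $h$ entries of each input matrix.

\begin{lemma}[Few rows, few columns]\label{lem:rows}
There is a set $R$ of at most $(h+L)/d$ rows that contains all but at most $L$ positions of $P$. Likewise, there is a set $C$ of at most $(h+L)/d$ columns that contains all but at most $L$ positions of $P$.
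\end{lemma}

\begin{proof}
Let $P_j=\{i:(i,j)\in P\}$ for $j\in[n]$. Start with the $d$ sets
\[
R_k=\{i:\text{the machine holds }A_{ik}\},\qquad k\in[d].
\]
For $j=1,\dots,n$ in turn, choose an index $k=k_j$ that maximizes $|P_j\setminus R_k|$, and replace $R_k$ by $R_k\cup P_j$. Let $F$ be the set of pairs $(i,k)$ such that $i$ belongs to $R_k$ at the end but not at the start.

Fix $B$ so that its $j$th column has $1$ in row $k_j$ and $0$ elsewhere. Then $X_{ij}=A_{i,k_j}$ for every $A$. If $(i,k)\in F$ was added in step $j$, then $k=k_j$ and $(i,j)\in P$, so the machine outputs $A_{ik}$. It holds none of these entries. Lemma~\ref{lem:count}, with the other entries of $A$ set to $0$, gives $|F|\le L$.

Let $R$ be a smallest one of the $d$ final sets. Their sizes add up to at most $h+|F|$, so $|R|\le(h+L)/d$. The sets only grow, so in every step one of the candidates was a subset of $R$. Hence step $j$ added at least $|P_j\setminus R|$ pairs to $F$, and the number of positions of $P$ outside the rows $R$ is
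\[
\sum_{j=1}^n|P_j\setminus R|\le|F|\le L.
\]

To obtain $C$, exchange rows with columns and $A$ with $B$. Now the rows of $A$ are unit vectors, and $X_{ij}=B_{k_i,j}$.
\end{proof}

A position of $P$ lies outside the rows $R$, or outside the columns $C$, or in $R\times C$. Therefore
\[
n\le|P|\le 2L+\Bigl(\frac{h+L}{d}\Bigr)^2 .
\]
One of the two terms on the right is at least $n/2$, so
\begin{equation}\label{eq:main}
L\ge\min\Bigl\{\frac n4,\; d\sqrt{n/2}-h\Bigr\}.
\end{equation}
A balanced input distribution has $h=O(d)$, and $q=n^{\Theta(1)}$ gives $L=O(T)$. We have proved the main theorem of~\cite{gsv}.

\begin{theorem}\label{thm:lower}
Let $1\le d\le n$, and let $\cS$ be a semiring or field with $|\cS|=n^{\Theta(1)}$. For every balanced input distribution and every output distribution, each deterministic algorithm for \ndn{} over $\cS$ in the low-bandwidth model takes $\Omega(\min\{d\sqrt n,n\})$ rounds.
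\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the complexity for small $d$.

\begin{corollary}
Let $d\le\sqrt n$ and $|\cS|=n^{\Theta(1)}$. If the input distribution is balanced and the algorithm designer chooses the output distribution, then the deterministic round complexity of \ndn{} is $\Theta(d\sqrt n)$.
\end{corollary}

\subparagraph{Smaller semirings.}
Inequality~\eqref{eq:main} holds for every $q\ge2$. For balanced inputs it gives
\[
T=\Omega\Bigl(\min\{d\sqrt n,n\}\cdot\frac{\log q}{\log n}\Bigr).
\]
The last factor cannot be dropped. Let $\cS$ be the Boolean semiring, let $\log n\le d\le\sqrt n$ and $w=\Theta(\log n)$, and let each machine hold one row of $A$ and one column of $B$. Such a row or column fits in $O(d/\log n)$ messages, so the algorithm of Theorem~\ref{thm:upper} with $r=1$ takes only $O(d\sqrt n/\log n)$ rounds.

\end{document}
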